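\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}
\begin{center}
{\LARGE On Bayesian Estimation via Divergences:\\[2mm] Sharp Conditions, Efficiency and Robustness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}\\
We determine the divergences for which the posterior built from the dual form of a $\phi$-divergence is asymptotically normal under Le Cam's conditions alone. They are exactly those with $x^2\phi''(x)\le1$. Tests can be replaced by a necessary identifiability condition exactly when, in addition, equality holds on no interval. For a subclass of these divergences, taking the current predictive density as escort gives a posterior that is efficient, asymptotically calibrated, and robust at the optimal order over Hellinger neighborhoods.}
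\vspace{4mm}\hrule

\section{Introduction}

\noindent Replacing the log-likelihood in Bayes' formula by another criterion is a common way of obtaining robust procedures that retain prior information. \cite{Cherfi2011} proposed to use the dual form of a $\phi$-divergence, which involves an auxiliary escort parameter. He obtained the asymptotic normality of the resulting $\phi$-posterior and of its mean, assuming a uniform law of large numbers over the whole parameter set, dominated third derivatives and a uniform control of a Taylor remainder. Efficiency is obtained there when the escort equals the unknown parameter. Robustness and the choice of the divergence are left open.

\noindent Conditions of this kind are usual for generalized posteriors, see \cite{CH2003} and \cite{Miller2021}. They also underlie the recent theorem of \cite{Sonobe2026} for the related noise-contrastive posterior. For the ordinary posterior, Le Cam's theorem needs only differentiability in quadratic mean and uniformly consistent tests \citep[Theorem 10.1]{vdV1998}. \cite{Miller2021} asks whether these two conditions can be extended to generalized posteriors.

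\noindent Among robust posteriors, that of \cite{HV2014} is efficient but relies on a nonparametric density estimate. The $\rho$-posterior of \cite{BB2020} is robust in Hellinger distance, and its Bernstein--von Mises theorem is proved for a compact parameter set under a uniform Lipschitz condition on likelihood ratios. \cite{Baraud2024} and \cite{KA2026} give nonasymptotic guarantees for related constructions. These concern concentration and risk rather than efficiency.

\noindent This Note answers Miller's question for $\phi$-posteriors. Le Cam's conditions suffice, in all models with a common support and for all escorts, if and only if $x^2\phi''(x)\le1$. If, moreover, equality holds on no interval, and only then, tests are not needed. The $\phi$-posterior is then asymptotically normal even in some models where the ordinary posterior is inconsistent. Every power divergence other than the one giving the likelihood fails the criterion. We also remove the need for a well chosen escort: a recursion in which the posterior supplies its own escort is efficient and robust under the same weak conditions on the model.

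\noindent Section \ref{sec:est} defines the estimates, and Section \ref{sec:asy} states the results. Section \ref{sec:conc} contains some comments, and the proofs are in Section \ref{sec:proofs}.

\section{Estimation}\label{sec:est}
\subsection{Background on dual divergences}

\noindent Throughout, a \emph{density} is a finite, strictly positive probability density with respect to a $\sigma$-finite measure $\lambda$. The model is a family of densities $p_\alpha(x)$, jointly measurable in $(\alpha,x)$, with laws $P_\alpha$. The parameter ranges over a Borel set $\Theta\subset\mathbb{R}^d$, and $\theta_0$ is an interior point. We write $p_0$ and $P_0$ for $p_{\theta_0}$ and $P_{\theta_0}$. Unless stated otherwise, $X_1,X_2,\dots$ are i.i.d.\ with law $P_0$. The norms of $L^1(\lambda)$ and $L^2(P_0)$ are $\|\cdot\|_1$ and $\|\cdot\|_2$.

\noindent Let $\phi$ be of class $\mathcal{C}^2$ on $(0,\infty)$, with $\phi''>0$ and $\phi(1)=\phi'(1)=0$. For densities $q$ and $p$ put
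\[
h(q,p,x):=\int\phi'\Big(\frac qp\Big)q\dd\lambda-\Big[\frac qp\,\phi'\Big(\frac qp\Big)-\phi\Big(\frac qp\Big)\Big](x).
\]
Under integrability conditions, $p\mapsto P_0h(q,p,\cdot)$ is maximal at $p_0$, where it equals the divergence $\int\phi(q/p_0)\dd P_0$. This is the dual representation of \cite{Keziou2003}, \cite{LV2006} and \cite{BK2009}. The density $q$ is the \emph{escort}.

\noindent We shall use the functions
\[
W(u):=u^{-2}\phi''(1/u),\qquad G(u):=\int_1^u\frac{W(y)}y\dd y,\qquad H(u):=\int_1^uW(y)\dd y .
\]
Differentiation shows that $\phi'(1/u)=-H(u)$ and $\phi(1/u)-u^{-1}\phi'(1/u)=G(u)$. Hence
\begin{equation}\label{eq:h}
h(q,p,x)=G\Big(\frac{p(x)}{q(x)}\Big)-\int H\Big(\frac pq\Big)q\dd\lambda .
\end{equation}
In particular, $h$ is finite whenever $W$ is bounded.

\subsection{Estimation}

\noindent A \emph{prior} is a probability $\Pi$ on $\Theta$ which has, in a neighborhood of $\theta_0$, a Lebesgue density $\pi$ that is continuous and positive at $\theta_0$. We allow each observation its own escort: for $i\le n$, $q_{n,i}$ is a density depending measurably on $X_1,\dots,X_{i-1}$. It need not belong to the model. The $\phi$-posterior and the Bayes type estimator are
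\begin{equation}\label{eq:post}
\Pi_n(\mathrm{d}\alpha)\propto\exp\Big\{\sum_{i=1}^nh(q_{n,i},p_\alpha,X_i)\Big\}\Pi(\mathrm{d}\alpha),
\qquad \widehat\alpha_n:=\int\alpha\,\Pi_n(\mathrm{d}\alpha).
\end{equation}
The constant escort $q_{n,i}=p_\theta$ gives the procedure of \cite{Cherfi2011}. We also consider the \emph{self-escorted} $\phi$-posterior, defined by $\Pi_0:=\Pi$ and
\begin{equation}\label{eq:self}
q_i:=\int p_\alpha\,\Pi_{i-1}(\mathrm{d}\alpha),\qquad
\Pi_i(\mathrm{d}\alpha)\propto e^{h(q_i,p_\alpha,X_i)}\,\Pi_{i-1}(\mathrm{d}\alpha).
\end{equation}
We set $q_i=1$ on the $\lambda$-null set where the integral is infinite. This is (\ref{eq:post}) with $q_{n,i}=q_i$. The idea of adapting a reference density to the current fit also appears in the sampler of \cite{Sonobe2026}, whose asymptotic theory keeps that density fixed.

\begin{remark}\label{rem:ex}{\rm
\begin{enumerate}
\item The power divergence of index $\gamma$ has $x^2\phi_\gamma''(x)=x^\gamma$. The function $\phi_0(x)=-\log x+x-1$ gives the ordinary posterior, and $a\phi_0$ gives the posterior with the likelihood raised to the power $a$.
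\item The function
\[
\phi_*(x):=4x\log\frac{2x}{1+x}-2(x-1)
\]
generates four times the $K$-divergence of \cite{Lin1991}. It has $x^2\phi_*''(x)=4x/(1+x)^2$, and the first term of (\ref{eq:h}) becomes $2(p-q)/(p+q)$.
\end{enumerate}}
\end{remark}

\section{Asymptotic properties}\label{sec:asy}

\noindent We use the following conditions on the divergence.
\begin{enumerate}
\item[(D.1)] $x^2\phi''(x)\le1$ for all $x>0$.
\item[(D.2)] There is no nonempty open interval on which $x^2\phi''(x)\equiv1$.
\item[(D.3)] $\phi''(1)=1$ and $\int_0^\infty x\phi''(x)\dd x<\infty$.
\end{enumerate}
The conditions on the model do not involve $\phi$.
\begin{enumerate}
\item[(M.1)] There is a score $s\in L^2(P_0)^d$, with $I_{\theta_0}:=P_0ss^\top$ nonsingular, such that
\[
\big\|2\big(\sqrt{p_{\theta_0+\tau}/p_0}-1\big)-\tau^\top s\big\|_2=o(|\tau|),\qquad\tau\to0 .
\]
\item[(M.2)] For every $\delta>0$, $\inf_{|\alpha-\theta_0|\ge\delta}\|p_\alpha-p_0\|_1>0$.
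\item[(M.3)] For every $\delta>0$ there are tests $T_n$ such that $P_0^nT_n\to0$ and $\sup_{|\alpha-\theta_0|\ge\delta}P_\alpha^n(1-T_n)\to0$.
\end{enumerate}
The escorts are only required to stabilize on average.
\begin{enumerate}
\item[(E)] For some nonrandom density $\bar q$, $\;n^{-1}\sum_{i=1}^n\|q_{n,i}-\bar q\|_1\toP0$.
\end{enumerate}

\begin{remark}{\rm
\begin{enumerate}
\item (M.1) and (M.3) are Le Cam's conditions, and (M.3) implies (M.2). Condition (M.1) implies $P_0s=0$ \citep[Theorem 7.2]{vdV1998}. No compactness, envelope, entropy bound or pointwise smoothness is assumed.
\item Every constant escort satisfies (E). The function $\phi_*$ satisfies (D.1--3), whereas $\phi_0$ satisfies only (D.1).
\end{enumerate}}
\end{remark}

\noindent Let $w:=W(p_0/\bar q)$, $S:=P_0(wss^\top)$ and $V:=\mathrm{Var}_{P_0}(ws)$. Under (D.1) we have $0<w\le1$, so both matrices are finite and $S$ is positive definite. Define
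\[
Z_n:=\frac1{\sqrt n}\sum_{i=1}^n\big\{(ws)(X_i)-P_0(ws)\big\},\qquad
\Delta_n:=\theta_0+\frac{S^{-1}Z_n}{\sqrt n},
\]
and let $\Pi_n^*$ be the law of $\sqrt n(\alpha-\Delta_n)$ under $\Pi_n$.

\begin{theorem}\label{th:bvm}{\rm
Assume (D.1), (M.1) and (E). Assume also either (M.3), or both (D.2) and (M.2). Then, for every $k\ge0$ and every prior with $\int|\alpha|^k\dd\Pi<\infty$,
\begin{equation}\label{eq:bvm}
\int(1+|t|^k)\,\big|\Pi_n^*-\mathcal{N}(0,S^{-1})\big|(\mathrm{d}t)\toP0 .
\end{equation}}
\end{theorem}

\noindent The limit law of the estimator follows, and the escort may be estimated from the same sample.

\begin{theorem}\label{th:mean}{\rm
Under the conditions of Theorem \ref{th:bvm} with $k=1$,
\[
\sqrt n(\widehat\alpha_n-\theta_0)\overset{d}{\longrightarrow}\mathcal{N}(0,S^{-1}VS^{-1}),
\qquad I_{\theta_0}^{-1}\le S^{-1}VS^{-1}\le S^{-1}.
\]
If $\phi''(1)=1$ and $\bar q=p_0$, then $S=V=I_{\theta_0}$.

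Both theorems remain true, with $\bar q=p_0$, when all the escorts equal $p_{\widetilde\theta_n}$. Here $\widetilde\theta_n$ is any function of $X_1,\dots,X_n$ with values in $\Theta\cap\delta_n\mathbb{Z}^d$ such that $\widetilde\theta_n-\theta_0=O_P(\delta_n)$, for some sequence $\delta_n\downarrow0$.}
\end{theorem}

\noindent Thus equal-tailed credible intervals for linear functions of the parameter are asymptotically conservative for every escort, and asymptotically exact when $S=V$. The next result shows that (D.1), (D.2) and (M.2) cannot be weakened.

\begin{theorem}\label{th:nec}{\rm
\begin{enumerate}
\item[(a)] Suppose that (D.1) fails. There is an identifiable model on a bounded open set $\Theta\subset\mathbb{R}$, satisfying (M.1) and (M.3) at $\theta_0=0$, such that, for the uniform prior and some constant escort $p_\theta$,
\[
\Pi_n(\alpha\ge1)\toP1 .
\]
The densities are smooth in $\alpha$ and uniformly bounded away from $0$ and $\infty$. If $x^2\phi''(x)>1$ on an open interval with endpoint $1$, one can take $\theta=\theta_0$.
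\item[(b)] If (D.1) holds and (D.2) fails, there is such a model with (M.2) in place of (M.3).
\item[(c)] Assume (D.1), (M.1) and (E). In any model where (M.2) fails, there is a prior for which (\ref{eq:bvm}) fails with $k=0$.
\end{enumerate}}
\end{theorem}

\noindent Part (a) applies to every power divergence with $\gamma\neq0$, with the escort at the true value. Part (b) applies to the ordinary posterior. The uniform law of large numbers assumed in \cite{Cherfi2011} does not hold in these examples.

\noindent We now turn to the recursion (\ref{eq:self}). Let $\rho^2(P,Q):=\int(\sqrt{\mathrm{d}P}-\sqrt{\mathrm{d}Q})^2$. Denote by $\mathcal{M}_n(\eta)$ the set of laws of $(X_1,\dots,X_n)$ under which the conditional laws $P^{(i)}$ of $X_i$ given $X_1,\dots,X_{i-1}$ satisfy
\[
\frac1n\sum_{i=1}^n\rho^2(P^{(i)},P_0)\le\eta^2\quad\text{almost surely.}
\]
The observations may be dependent, and $P^{(i)}$ need not be dominated by $\lambda$.

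\begin{theorem}\label{th:self}{\rm
Assume (D.1--3), (M.1), (M.2) and $\int|\alpha|\dd\Pi<\infty$. Let $\Pi_n$ be the self-escorted $\phi$-posterior.
\begin{enumerate}
\item[(a)] Under $P_0$, Condition (E) holds with $\bar q=p_0$. Hence (\ref{eq:bvm}) holds with $k=1$ and $S=I_{\theta_0}$, and
\[
\sqrt n(\widehat\alpha_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nI_{\theta_0}^{-1}s(X_i)+o_P(1).
\]
\item[(b)] There is $\eta_0>0$ such that
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{0\le\eta\le\eta_0}\sup_{\mathbb{P}\in\mathcal{M}_n(\eta)}
\mathbb{P}\Big(\int|\alpha-\theta_0|\dd\Pi_n>M\big(n^{-1/2}+\eta\big)\Big)=0 .
\]
\end{enumerate}}
\end{theorem}

\begin{remark}{\rm
The bound in (b) applies in particular to $|\widehat\alpha_n-\theta_0|$. The order $\eta$ is optimal. Indeed, by (M.1), $P_{\theta_1}^n\in\mathcal{M}_n(\eta)$ when $|\theta_1-\theta_0|$ is a small multiple of $\eta$. Any estimator that is consistent at $\theta_1$ then misses $\theta_0$ by that amount.}
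\end{remark}

\section{Concluding remarks}\label{sec:conc}

\noindent The results give a rule for choosing the divergence. Calibration with a consistent escort requires $\phi''(1)=1$, and validity under Le Cam's conditions requires (D.1). So $x^2\phi''(x)$ should attain its maximum at $x=1$. With $\phi_*$ and the recursion (\ref{eq:self}), no bandwidth, learning rate or preliminary estimator is needed.

\noindent The recursion also gives confidence sets for finite samples. By (\ref{eq:kappa}) below, the reciprocal of $(\mathrm{d}\Pi_n/\mathrm{d}\Pi)(\theta_0)$, computed from (\ref{eq:post}), is a positive supermartingale under $P_0$ starting at $1$. By Ville's inequality, with probability at least $1-\epsilon$ the sets $\{\alpha:(\mathrm{d}\Pi_n/\mathrm{d}\Pi)(\alpha)>\epsilon\}$ contain $\theta_0$ for all $n$ at once. For ordinary posteriors this is the prior-posterior ratio construction of \cite{WR2020}.

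\noindent The self-escorted posterior depends on the order of the observations, although its normal approximation under $P_0$ does not. Theorem \ref{th:self}(b) is asymptotic and parametric, unlike the bounds of \cite{BB2020} and \cite{Baraud2024}, and $\eta_0$ depends on the model. For a fraction $\epsilon$ of outliers it gives an error of order $n^{-1/2}+\sqrt\epsilon$. We do not claim that this is optimal over contamination neighborhoods, which are smaller than Hellinger ones.

\section{Proofs}\label{sec:proofs}

\noindent The inequality $\kappa\ge0$ in (\ref{eq:kappa}) is an instance of the central condition of \cite{vE2015}. Condition (D.1) is the form taken here by the curvature criterion for mixability of \cite{vE2012}. That a strict inequality can replace tests is known for fractional posteriors, see \cite{WH2001} and \cite{BPY2019}. The square-root expansion, the truncated score, the block tests and the discretization are adapted from Le Cam's theory, as presented in \cite{vdV1998}. The counterexamples adapt the oscillating densities of \cite{BSW1999}, and the telescoping argument for predictive densities goes back to \cite{Barron1987}.

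\noindent The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Preliminaries}

\noindent For densities $q$ and $p$, put $u:=p/q$, $v:=p_0/q$ and
\[
g:=G(u)-G(v),\qquad m:=P_0\frac{H(u)-H(v)}v,\qquad \ell:=g-m .
\]
By (\ref{eq:h}), $\ell=h(q,p,\cdot)-h(q,p_0,\cdot)$. Define
\begin{align}
F(u,v)&:=\frac{H(u)-H(v)}v-\big(e^{G(u)-G(v)}-1\big)\nonumber\\
&\phantom{:}=\frac1v\int_v^uW(y)\Big\{1-\frac vy\,e^{G(y)-G(v)}\Big\}\dd y,\label{eq:F}
\end{align}
and $D=D(q,p):=P_0F(u,v)$.

\noindent Assume (D.1), that is, $W\le1$. Then $e^{G(y)-G(v)}$ lies between $1$ and $y/v$. Consequently $e^g$ lies between $1$ and $p/p_0$, $F\ge0$, and $F(\cdot,v)$ is nonincreasing on $(0,v]$. Also $|m|\le\|p-p_0\|_1\le2$. By the definition of $F$, $P_0e^g=1+m-D$. Therefore $D\le3$ and
\begin{equation}\label{eq:kappa}
\kappa:=-\log P_0e^\ell=D+\big\{(m-D)-\log(1+m-D)\big\}\ge D\ge0 .
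\end{equation}
When $p=p_\alpha$ we write
\[
\tau:=\alpha-\theta_0,\qquad z:=2\big(\sqrt{p_\alpha/p_0}-1\big),\qquad \xi:=2(e^{g/2}-1).
\]
Then $|\xi|\le|z|$, and $|m|\le\|p_\alpha-p_0\|_1\le\|z\|_2$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:loc}{\rm
Assume (D.1) and (M.1). Then $0\le m-P_0\xi\le3\|z\|_2^2$. The quantity
\[
\omega(q,\tau):=\frac{\|\xi-w\tau^\top s\|_2^2+\big|m-P_0\xi-P_0\{(w/2-w^2/4)(\tau^\top s)^2\}\big|}{|\tau|^2}
\]
is bounded over all $q$ and all small $\tau\ne0$, and it tends to $0$ as $\|q-\bar q\|_1+|\tau|\to0$.}
\end{lemma}

\noindent{\it Proof.} Since $u=v(1+z/2)^2$, we can write $\xi=A(v,z)z$ and
\[
\frac{H(u)-H(v)}v-\xi=\int_1^{u/v}W(vy)\Big\{1-\frac1y\,e^{(G(vy)-G(v))/2}\Big\}\dd y=:B(v,z)z^2 .
\]
As $y\to1$, the expression in braces is $(1-W(v)/2)(y-1)+o(|y-1|)$, locally uniformly in $v$. Thus $A$ and $B$ are continuous on $(0,\infty)\times(-2,\infty)$ once we set
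\[
A(v,0)=W(v),\qquad B(v,0)=W(v)/2-W(v)^2/4 .
\]
We have $0\le A\le1$. The expression in braces lies between $0$ and $1-1/y$, so $0\le Bz^2\le u/v-1-\log(u/v)$. This is at most $z^2$ if $|z|\le1$. If $|z|>1$, then $Bz^2\le|u/v-1|+|\xi|\le3z^2$. Hence $0\le B\le3$, and the first claim follows from $m-P_0\xi=P_0(Bz^2)$. The boundedness of $\omega$ follows from $\|z\|_2=O(|\tau|)$.

If $\|q-\bar q\|_1+|\tau|\to0$, then $v\to p_0/\bar q$ and $z\to0$ in $P_0$-probability. So $A\to w$ and $B\to w/2-w^2/4$, boundedly and in $P_0$-probability. Replace $z$ by $\tau^\top s$ using (M.1), and apply dominated convergence with the envelope $C|s|^2$. \hfill$\square$

\medskip
\noindent The second lemma is uniform over all densities $p$. Let $\widehat p:=p_0e^{\ell+\kappa}=p_0e^g/P_0e^g$, which is a density.

\begin{lemma}\label{lem:far}{\rm
Assume (D.1). For every $\epsilon>0$ there are $c_1,\delta_1>0$ such that, for all densities $p$ and $q$ with $\|q-\bar q\|_1\le\delta_1$:
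\begin{enumerate}
\item[(a)] $\kappa\le c_1$ implies $\|\widehat p-p\|_1\le\epsilon$;
\item[(b)] if (D.2) holds, $D\le c_1$ implies $\|p-p_0\|_1\le\epsilon$.
\end{enumerate}}
\end{lemma}

\noindent{\it Proof.} Let $\epsilon'=\epsilon/8$. Since $v\to p_0/\bar q$ in $P_0$-probability as $\|q-\bar q\|_1\to0$, there are $\delta_1>0$ and a compact set $\mathcal{K}\subset(0,\infty)$ such that $P_0(v\notin\mathcal{K})\le\epsilon'$ whenever $\|q-\bar q\|_1\le\delta_1$.

The functions $H$ and $e^G$ extend continuously to $0$. So $F$ and $\Phi(u,v):=e^{G(u)-G(v)}-u/v$ are continuous on the compact set $\{0\le u\le v,\ v\in\mathcal{K}\}$. By (\ref{eq:F}), $F(u,v)=0$ forces $W\equiv1$ on $(u,v)$, and then $\Phi(u,v)=0$. By compactness, $\Phi\le\epsilon'+CF$ on this set. Moreover $0\le\Phi\le1$ whenever $u\le v$, and $\Phi\le0$ when $u>v$. It follows that
\[
\int(p_0e^g-p)_+\dd\lambda=P_0\{\Phi(u,v)\one_{u\le v}\}\le2\epsilon'+CD .
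\]
Since $\int(p_0e^g-p)\dd\lambda=m-D$ and $\|\widehat p-p_0e^g\|_1=|m-D|$, we get
\[
\|\widehat p-p\|_1\le4\epsilon'+2CD+2|m-D| .
\]
By (\ref{eq:kappa}), $D$ and $|m-D|$ tend to $0$ with $\kappa$. This proves (a).

Under (D.2), $F(u,v)=0$ forces $u=v$. The same argument with $1-u/v$ in place of $\Phi$ gives $\|p-p_0\|_1=2\int(p_0-p)_+\dd\lambda\le4\epsilon'+2CD$. This proves (b). \hfill$\square$

\subsection{Proof of Theorem \ref{th:bvm}}

\noindent A subscript $i$ indicates that $q=q_{n,i}$ and $p=p_\alpha$. Put
\[
L_n(\alpha):=\exp\sum_{i=1}^n\ell_i(X_i),\qquad N_n:=\int L_n\dd\Pi ,
\]
so that $\mathrm{d}\Pi_n=L_n\dd\Pi/N_n$. By (\ref{eq:kappa}) and successive conditioning, $\E L_n(\alpha)\le1$. Hence $0<N_n<\infty$ almost surely. Let $\nu_n$ be the image of the measure $n^{d/2}L_n\dd\Pi$ under $\alpha\mapsto t=\sqrt n(\alpha-\theta_0)$, and let
\[
\Lambda_n(t):=\exp\{t^\top Z_n-\tfrac12t^\top St\},\qquad \bar\nu_n(\mathrm{d}t):=\pi(\theta_0)\Lambda_n(t)\dd t .
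\]

\begin{lemma}\label{lem:main}{\rm
Under the conditions of Theorem \ref{th:bvm}, $\int(1+|t|^k)\dd|\nu_n-\bar\nu_n|\toP0$.}
\end{lemma}

\noindent The mass of $\bar\nu_n$ is bounded below by a positive constant, its normalization is $\mathcal{N}(S^{-1}Z_n,S^{-1})$, and $Z_n=O_P(1)$. Normalizing both measures in Lemma \ref{lem:main} and translating by $-S^{-1}Z_n$ gives (\ref{eq:bvm}).

\subsection*{Proof of Lemma \ref{lem:main}}

\noindent We treat separately the regions (i) $|t|\le M$, (ii) $M<|t|\le\delta\sqrt n$ and (iii) $|t|>\delta\sqrt n$. In the last two we work on the event
\[
\mathcal{E}_n:=\Big\{\frac1n\sum_{i=1}^n\|q_{n,i}-\bar q\|_1\le\epsilon_0\Big\},
\]
where $\epsilon_0>0$ is a sufficiently small constant. By (E), its probability tends to $1$.

\medskip
\noindent Part (i). Fix $t\neq0$, and let $\tau=t/\sqrt n$ and $\alpha=\theta_0+\tau$. By (M.1),
\begin{equation}\label{eq:lind}
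nP_0(z^2\one_{|z|>\epsilon})\to0\quad\text{for every }\epsilon>0 .
\end{equation}
Hence $\max_i|\xi_i(X_i)|\le\max_i|z(X_i)|\toP0$. Since $g=2\log(1+\xi/2)$,
\[
\log L_n(\alpha)=\sum_i\{\xi_i(X_i)-P_0\xi_i\}-\sum_i(m_i-P_0\xi_i)-\Big(\frac14+o_P(1)\Big)\sum_i\xi_i(X_i)^2 .
\]
Lemma \ref{lem:loc} and (E) give $\E\, n^{-1}\sum_i\omega(q_{n,i},\tau)\to0$. In particular,
\[
\E\sum_i\|\xi_i-w\tau^\top s\|_2^2\to0 .
\]
By orthogonality of martingale increments, the first sum in $\log L_n$ is $t^\top Z_n+o_P(1)$. The second tends in probability to $P_0\{(w/2-w^2/4)(t^\top s)^2\}$. The third tends to $P_0\{w^2(t^\top s)^2\}$, by the last display and the law of large numbers. Therefore
\begin{equation}\label{eq:lan}
\log L_n(\theta_0+t/\sqrt n)=\log\Lambda_n(t)+o_P(1).
\end{equation}

We next show that these variables $L_n(\alpha)$ are uniformly integrable. Let $\Omega_n:=\{\max_i|z(X_i)|\le1\}$. On $\{|z|>1\}$ we have $e^\ell\le e^2\max(1,p_\alpha/p_0)\le Cz^2$. A union bound, (\ref{eq:kappa}) and (\ref{eq:lind}) give
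\[
\E(L_n\one_{\Omega_n^c})\le CnP_0(z^2\one_{|z|>1})\to0 .
\]
On $\{|z|\le1\}$ we have $|\ell|\le2|z|+|m|\le4$, so $(e^\ell-1)^2\le C(z^2+\|z\|_2^2)$. The identity $e^{2\ell}=2e^\ell-1+(e^\ell-1)^2$ and (\ref{eq:kappa}) now yield, for every escort,
\[
P_0(e^{2\ell}\one_{|z|\le1})\le1+P_0(|z|>1)+C\|z\|_2^2\le1+C|t|^2/n .
\]
Thus $\E(L_n^2\one_{\Omega_n})$ is bounded, and uniform integrability follows.

Together with (\ref{eq:lan}), this shows that for each $t$ and $R$,
\[
\E\big\{|L_n(\theta_0+t/\sqrt n)-\Lambda_n(t)|\,\one_{|Z_n|\le R}\big\}\to0 .
\]
The left side is at most $1+e^{MR}$ for $|t|\le M$, so we may integrate over this ball by dominated convergence. The tightness of $Z_n$ and the continuity of $\pi$ at $\theta_0$ give $|\nu_n-\bar\nu_n|(|t|\le M)\toP0$ for every $M$.

\medskip
\noindent Part (ii). Let $5c_0$ be the smallest eigenvalue of $S$. Choose a bounded $\mathbb{R}^d$-valued function $f$ with $P_0f=0$, so close to $s$ in $L^2(P_0)$ that
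\[
P_0\{w(\tau^\top s)(\tau^\top f)\}\ge4c_0|\tau|^2\quad\text{for all }\tau .
\]
Put
\[
b(q,\tau):=P_0\{(e^g-1)\tau^\top f\}=P_0\{(\xi+\xi^2/4)\tau^\top f\}.
\]
By Lemma \ref{lem:loc}, there is $\delta>0$ such that, for $|\tau|\le\delta$, we have $b\ge3c_0|\tau|^2$ for $q$ in a fixed $L^1$-neighborhood of $\bar q$, and $|b|\le C|\tau|^2$ for all $q$. Hence $b\ge(3c_0-C\|q-\bar q\|_1)|\tau|^2$ for all $q$. If $\epsilon_0$ is small, then $\sum_ib_i\ge2c_0n|\tau|^2$ on $\mathcal{E}_n$. We take $\delta$ small enough for $\Pi$ to have a bounded density on $\{|\tau|\le\delta\}$.

Fix $\beta\in(0,1]$ with $\beta\sup|f|^2\le c_0$ and $\beta\delta\sup|f|\le1/2$. Then
\begin{equation}\label{eq:tilt}
P_0\{e^\ell(1-\beta\tau^\top f)\}=e^{-m}(1+m-D-\beta b)\le e^{-\beta b}.
\end{equation}
By successive conditioning,
\[
\E\Big[L_n(\alpha)\,e^{\beta\sum_ib_i}\prod_i\{1-\beta\tau^\top f(X_i)\}\Big]\le1 .
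\]
Let $r=n^{-1/2}$ and $\mathcal{F}_n:=\{|n^{-1}\sum_if(X_i)|\le Rr\}$. This event has probability at least $1-C/R$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, the product above is at least $\exp(-Rnr|\tau|-\beta c_0n|\tau|^2)$ on $\mathcal{F}_n$. Consequently
\begin{equation}\label{eq:mid}
\E\{L_n(\alpha)\one_{\mathcal{E}_n\cap\mathcal{F}_n}\}\le\exp\{-\beta c_0n|\tau|^2+Rnr|\tau|\},\qquad|\tau|\le\delta .
\end{equation}
On $\mathcal{E}_n\cap\mathcal{F}_n$, the integral of $1+|t|^k$ against $\nu_n$ over region (ii) therefore has expectation at most
\[
C\int_{|t|>M}(1+|t|^k)e^{-\beta c_0|t|^2+R|t|}\dd t .
\]
For each $R$, this tends to $0$ as $M\to\infty$.

\medskip
\noindent Part (iii). It suffices to find events $\mathcal{G}_n$, of probability tending to $1$, such that
\begin{equation}\label{eq:far}
\sup_{|\tau|>\delta}\E\{L_n(\alpha)\one_{\mathcal{G}_n}\}\le Ce^{-cn}.
\end{equation}
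Indeed, the expected contribution of region (iii) on $\mathcal{G}_n$ is then $O(n^{(d+k)/2}e^{-cn})$.

Suppose first that (D.2) and (M.2) hold. By Lemma \ref{lem:far}(b), there are $c_1,\delta_1>0$ such that $D(q,p_\alpha)\ge c_1$ whenever $|\tau|>\delta$ and $\|q-\bar q\|_1\le\delta_1$. If $\epsilon_0\le\delta_1/2$, then
\begin{equation}\label{eq:sumD}
\sum_iD_i\ge c_1n/2\quad\text{on }\mathcal{E}_n,\text{ for all }|\tau|>\delta .
\end{equation}
Since $\E(L_ne^{\sum_iD_i})\le1$ by (\ref{eq:kappa}), we obtain (\ref{eq:far}) with $\mathcal{G}_n=\mathcal{E}_n$.

Suppose now that (M.3) holds. Fix $l$ and a test $T$ based on $l$ observations, with $P_0^lT\le1/8$ and $P_\alpha^lT\ge7/8$ for $|\tau|>\delta$. For $n\ge l$, let $\overline T(X)$ be the average of $T$ over the first $n_l=\lfloor n/l\rfloor\ge n/(2l)$ disjoint blocks of length $l$. Apply Lemma \ref{lem:far}(a) with $\epsilon=1/(32l)$, take $\epsilon_0\le\epsilon\delta_1$, and put $\mathcal{G}_n:=\mathcal{E}_n\cap\{\overline T(X)\le1/4\}$. The probability of $\mathcal{G}_n$ tends to $1$.

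Fix $\alpha$ with $|\tau|>\delta$. Let $\widehat{\mathbb{P}}$ be the law under which $X_i$ has conditional density $\widehat p_i$ given the past, and let $\mathcal{H}_n:=\mathcal{G}_n\cap\{\sum_i\kappa_i\le c_1\epsilon n\}$. Since $\kappa_i\ge0$,
\[
\E(L_n\one_{\mathcal{G}_n})=\widehat{\E}\big(e^{-\sum_i\kappa_i}\one_{\mathcal{G}_n}\big)\le e^{-c_1\epsilon n}+\widehat{\mathbb{P}}(\mathcal{H}_n).
\]
Lemma \ref{lem:far}(a) gives
\[
\tfrac12\|\widehat p_i-p_\alpha\|_1\le\epsilon+\kappa_i/c_1+\|q_{n,i}-\bar q\|_1/\delta_1 ,
\]
so these total variation distances sum to at most $3\epsilon n$ on $\mathcal{H}_n$. Draw the pairs $(X_i,Y_i)$ successively from a maximal coupling of $\widehat p_i$ and $p_\alpha$. Then $X$ has law $\widehat{\mathbb{P}}$, and the $Y_i$ are i.i.d.\ with law $P_\alpha$.

By the Azuma--Hoeffding inequality, outside an event of probability $e^{-\epsilon^2n/2}$, the number of failures of the coupling exceeds the sum of their conditional probabilities by at most $\epsilon n$. On $\mathcal{H}_n$ it is then at most $4\epsilon n\le n_l/4$, which forces $\overline T(Y)\le1/2$. By Hoeffding's inequality,
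\[
\widehat{\mathbb{P}}(\mathcal{H}_n)\le e^{-\epsilon^2n/2}+e^{-2(3/8)^2n_l}.
\]
This proves (\ref{eq:far}).

\medskip
\noindent Finally, the tightness of $Z_n$ makes $\int_{|t|>M}(1+|t|^k)\dd\bar\nu_n$ small in probability for large $M$, uniformly in $n$. The lemma follows by letting $n$, then $M$, then $R$ tend to infinity. \hfill$\square$

\subsection{Proof of Theorem \ref{th:mean}}

\noindent By (\ref{eq:bvm}) with $k=1$, $\sqrt n(\widehat\alpha_n-\Delta_n)=\int t\dd\Pi_n^*\toP0$. The central limit theorem for $Z_n$ gives the limit law. Since $w\le1$, we have $V\le P_0(w^2ss^\top)\le S$. Since $S=\mathrm{Cov}_{P_0}(ws,s)$, the variance of $ws-SI_{\theta_0}^{-1}s$ is $V-SI_{\theta_0}^{-1}S$, which is therefore nonnegative. These are the two matrix inequalities. If $\phi''(1)=1$ and $\bar q=p_0$, then $w=1$.

\noindent For the last assertion, fix $R$. The number of grid points within $R\delta_n$ of $\theta_0$ is bounded in $n$. For any nonrandom sequence $\theta_n$ of such points, the escorts $q_{n,i}=p_{\theta_n}$ satisfy (E) with $\bar q=p_0$, by (M.1). So (\ref{eq:bvm}) holds along every such sequence, with the same $\Delta_n$ and $S$. By a union bound, the maximum of the left side of (\ref{eq:bvm}) over these grid points tends to $0$ in probability. For large $R$, $\widetilde\theta_n$ is one of them with probability close to $1$. \hfill$\square$

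\subsection{Proof of Theorem \ref{th:nec}}

\noindent Parts (a) and (b) use the same construction. It depends on a number $v_0>0$, an integer $K\ge2$, a nondegenerate compact interval $\mathcal{A}\subset[-1/2,1/2]\setminus\{0\}$, and numbers $\zeta\in[0,1/2]$ and $\delta\in(0,1/2]$.

\noindent Let $\lambda$ be Lebesgue measure on $[0,1)$. Fix $0<\mu<\min(1,v_0)$ and put $J=[0,\mu)$. Let $\chi$ equal $0$ on $J$, $1$ on the first half of $[\mu,1)$ and $-1$ on the second half. Let $q$ be the density that equals $1/v_0$ on $J$ and is constant off $J$. The model has the following components.
\begin{enumerate}
\item For $|\alpha|<\delta$, let $p_\alpha=1+\alpha\chi$.
\item For $j\ge1$, divide $J$ into $3^j$ equal cells, and each cell into $K$ equal subcells. Let $\sigma$ range over the $K^{3^j}$ ways of selecting one subcell in each cell. Choose disjoint open intervals $I_{j,\sigma}\subset(1,2)$ of length $K^{-3^j}/\{j(j+1)\}$, and map each of them affinely onto the interior of $\mathcal{A}$. If $\alpha\in I_{j,\sigma}$ has image $a$, let $p_\alpha$ equal $1+a$ on the selected subcells, $1-a/(K-1)$ on the rest of $J$, and $1+\zeta\chi$ off $J$.
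\item Only if $v_0\ne1$, let $p_\alpha=q\{1+(\alpha-5/2)\chi\}$ for $2<\alpha<3$.
\end{enumerate}
The escort is $q=p_\theta$, with $\theta=0$ if $v_0=1$ and $\theta=5/2$ otherwise.

\noindent The densities are locally affine in $\alpha$ and uniformly bounded away from $0$ and $\infty$, and (M.1) holds with $s=\chi$. The three components are distinguished by their values on $J$. In the second, $p_\alpha$ determines $a$ and the selected set. It also determines $j$, because at most two selected subcells are consecutive. The model is thus identifiable.

\noindent On the second component, $\|p_\alpha-p_0\|_1\ge2\mu|a|/K$. On the third, $P_\alpha(J)=\mu/v_0\ne P_0(J)$. Hence (M.2) holds. Moreover, $P_\alpha\chi$ equals $(1-\mu)\alpha$ on the first component and $(1-\mu)\zeta$ on the second. If $\zeta>0$, the empirical means of $\chi$ and $\one_J$ therefore provide the tests in (M.3).

\noindent We bound from below the integral of $L_n$ over the second component. All ratios stay in a compact subset of $(0,\infty)$, so (D.1) is not needed here. Let $U$ equal $v_0(1+a)$ with probability $1/K$, and $v_0\{1-a/(K-1)\}$ otherwise. Put
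\[
\bar e(a):=\E e^{G(U)-G(v_0)}-1,\qquad \bar F(a):=\E F(U,v_0).
\]
The contribution of $J$ to $m$ is $\mu\{\bar e(a)+\bar F(a)\}$, whatever $j$ and $\sigma$ are. Off $J$, both $g$ and the contribution to $m$ are at most $C\zeta$ in absolute value.

\noindent Let $j$ be the least positive integer with $3^j\ge n^3$. With probability at least $1-1/n$, no two observations fall in the same cell of level $j$. On this event, if $\sigma$ is uniformly distributed, the values $u(X_i)$ for $X_i\in J$ are independent copies of $U$. Let $n_J$ be their number. Level $j$ has prior mass at least $c/(\log n)^2$, so averaging over $\sigma$ gives
\begin{equation}\label{eq:lower}
\int_{(1,2)}L_n\dd\Pi\ge\frac{c\,e^{-Cn\zeta}}{(\log n)^2}\,\inf_{a\in\mathcal{A}}\Big[\{1+\bar e(a)\}^{n_J}e^{-n\mu\{\bar e(a)+\bar F(a)\}}\Big].
\end{equation}

\medskip
\noindent (a) Choose $v_0$ to be an endpoint of an open interval on which $W>1$, taking $v_0=1$ in the last case of the statement. By (\ref{eq:F}), $F(u,v_0)<0$ for $u$ in that interval. Choose $\mathcal{A}$ so that $v_0(1+a)$ lies in it for all $a\in\mathcal{A}$. Formula (\ref{eq:F}) also gives $F(u,v_0)=O((u-v_0)^2)$. Hence, as $K\to\infty$ and uniformly on $\mathcal{A}$, $\bar e(a)=O(1/K)$ and
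\[
\log\{1+\bar e(a)\}-\bar e(a)-\bar F(a)=-\frac{F(v_0(1+a),v_0)}K+O(K^{-2}).
\]
Fix $K$ so that this is at least some $c_2>0$ on $\mathcal{A}$. Since $n_J/n\to\mu$, the right side of (\ref{eq:lower}) is at least $\exp\{n(\mu c_2-C\zeta-o_P(1))\}$. On the first component, $L_n\le e^{Cn\delta}$. The constants $C$ do not depend on $\zeta$ or $\delta$. Taking both positive and small gives $\Pi_n(|\alpha|<\delta)\toP0$, as required.

\medskip
\noindent (b) Let $v_0$ be interior to an interval on which $W\equiv1$. Take $K=2$, $\zeta=0$, and $\mathcal{A}$ so close to $0$ that $U$ stays in that interval. Then $\bar e=\bar F=0$, and the right side of (\ref{eq:lower}) is $c/(\log n)^2$. The first component, taken alone, satisfies (M.1) and (M.3). By Lemma \ref{lem:main}, the integral of $L_n$ over it is $O_P(n^{-1/2})$. Again $\Pi_n(|\alpha|<\delta)\toP0$.

\medskip
\noindent (c) Put $n_j=j^{12}$. Since (M.2) fails, there are points $\alpha_j$, bounded away from $\theta_0$, with $n_j\|p_{\alpha_j}-p_0\|_1\to0$. Let $\Pi$ spread mass $1/2$ uniformly on a small ball around $\theta_0$, and add mass $1/\{2j(j+1)\}$ at $\alpha_j$ for each $j$. We have
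\[
\E\sum_{i\le n_j}\Big|\frac{p_{\alpha_j}}{p_0}(X_i)-1\Big|\to0 .
\]
As $|g|\le|\log(p/p_0)|$ and $|m|\le\|p-p_0\|_1$, it follows that $L_{n_j}(\alpha_j)\toP1$. The integral of $L_{n_j}$ over the ball $\{|\tau|\le n_j^{-1/3}\}$ has expectation $O(j^{-4})$. The posterior mass of this ball is therefore $O_P(j^{-2})$, whereas (\ref{eq:bvm}) would force it to tend to $1$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:self}}

\noindent We work under any law in $\mathcal{M}_n(\eta)$, with $\eta\le\eta_0\le1$. Put $\bar q=p_0$, $\rho_i:=\rho(P^{(i)},P_0)$ and $r:=n^{-1/2}+\eta$. Then $\sum_i\rho_i\le n\eta$ and $nr^2\ge1$. We take $\eta_0$ small and $n$ large, so that $r$ is small. Let $R\ge1$. The constants $c$ and $C$ below do not depend on $R$, $n$, $\eta$ or the law.

\noindent For a bounded function $\psi$, the identity $a^2-b^2=2b(a-b)+(a-b)^2$, applied to square roots of densities, gives
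\begin{equation}\label{eq:transfer}
|P^{(i)}\psi-P_0\psi|\le2\rho_i\|\psi\|_2+\rho_i^2\sup|\psi| .
\end{equation}
By (D.3), $G$ is bounded. Hence, uniformly in the escort,
\begin{equation}\label{eq:bdd}
|g|+|\ell|\le C,\qquad|g|+|e^g-1|\le C|z|,\qquad|g-\xi|\le Cz^2 .
\end{equation}
From (\ref{eq:kappa}), (\ref{eq:transfer}) and $D\le3$ we obtain
\begin{equation}\label{eq:one}
P^{(i)}e^{\ell_i}\le e^{-D_i+C\rho_i}.
\end{equation}

\medskip
\noindent Step 1: the normalizing constant. For $|\tau|\le r$, Lemma \ref{lem:loc}, (\ref{eq:bdd}) and $|m|\le\|z\|_2$ give $|P_0\ell_i|+P_0\ell_i^2\le Cr^2$. Applying (\ref{eq:transfer}) to $\ell_i$ and $\ell_i^2$,
\[
|P^{(i)}\ell_i|+P^{(i)}\ell_i^2\le C(r^2+\rho_i^2).
\]
The same bound holds for the average $\bar\ell_i$ of $\ell_i$ under the prior conditioned on $\{|\tau|\le r\}$. Thus $\sum_i\bar\ell_i(X_i)$ is the sum of a term bounded by $Cnr^2$ and a martingale with second moment at most $Cnr^2$. By Jensen's inequality, $N_n\ge cr^d\exp\sum_i\bar\ell_i(X_i)$. So, with probability at least $1-C/R^2$,
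\begin{equation}\label{eq:den}
N_n\ge cr^d\exp\{-Cnr^2-R\sqrt n\,r\}.
\end{equation}

\medskip
\noindent Step 2: a property of mixtures. We claim that for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for every probability $\nu$ on $\Theta$ and $q=\int p_\alpha\,\nu(\mathrm{d}\alpha)$,
\begin{equation}\label{eq:mix}
\|q-p_0\|_1\ge4\epsilon\quad\Longrightarrow\quad\int D(q,p_\alpha)\,\nu(\mathrm{d}\alpha)\ge c_\epsilon .
\end{equation}
The hypothesis gives $2\epsilon\le\int(p_0-q)_+\dd\lambda\le\epsilon+P_0(v\ge1+\epsilon)$, so $P_0(v\ge1+\epsilon)\ge\epsilon$. Let $u_*=1+\epsilon/2$. For almost every $x$, the ratio $p_\alpha(x)/q(x)$ has $\nu$-mean $1$. It is therefore at most $u_*$ with $\nu$-probability at least $1-1/u_*$. By Fubini's theorem and the monotonicity of $F(\cdot,v)$,
\[
\int D(q,p_\alpha)\,\nu(\mathrm{d}\alpha)\ge\epsilon\,(1-1/u_*)\inf_{v\ge1+\epsilon}F(u_*,v).
\]
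The function $F(u_*,\cdot)$ is continuous on $[1+\epsilon,\infty)$, and it is positive there by (D.2). As $v\to\infty$, $H(v)/v=\int_1^v(y/v)\dd G(y)\to0$ by dominated convergence. Hence $F(u_*,v)\to1-e^{G(u_*)-G(\infty)}>0$. The infimum is positive, and (\ref{eq:mix}) follows.

\medskip
\noindent Step 3: the escorts. Let $K_n$ be the number of indices $i\le n$ with $\|q_i-p_0\|_1\ge4\epsilon$. We have $N_i/N_{i-1}=\int e^{\ell_i(X_i)}\dd\Pi_{i-1}$, and $e^{-D}\le1-D/4$ for $0\le D\le3$. By (\ref{eq:one}), and (\ref{eq:mix}) with $\nu=\Pi_{i-1}$,
\[
\E\Big(\frac{N_i}{N_{i-1}}\,\Big|\,X_1,\dots,X_{i-1}\Big)\le\exp\Big\{C\rho_i-\frac{c_\epsilon}4\one_{\|q_i-p_0\|_1\ge4\epsilon}\Big\}.
\]
Thus $\E(N_ne^{c_\epsilon K_n/4})\le e^{Cn\eta}$. By Markov's inequality and (\ref{eq:den}), with probability at least $1-C/R$,
\[
c_\epsilon K_n/4\le Cn\eta+Cnr^2+R\sqrt n\,r+\log R+C\log n .
\]
On this event,
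\begin{equation}\label{eq:esc}
\frac1n\sum_{i=1}^n\|q_i-p_0\|_1\le4\epsilon+\frac{2K_n}n\le4\epsilon+\frac{C\eta}{c_\epsilon}+o(1),
\end{equation}
where, for fixed $R$ and $\epsilon$, the term $o(1)$ is nonrandom and uniform in $\eta$.

\noindent Take $\eta=0$. Since $\epsilon$ and $R$ are arbitrary, (E) holds with $\bar q=p_0$. Part (a) now follows from Theorem \ref{th:bvm} with $w=1$, as in the proof of Theorem \ref{th:mean}.

\medskip
\noindent Step 4: proof of (b). Take $f$, $\beta$, $c_0$, $c_1$, $\delta$ and $\epsilon_0$ from Part (ii) and from (\ref{eq:sumD}) in the proof of Lemma \ref{lem:main}. They do not depend on the law of the data. Apply (\ref{eq:esc}) with $\epsilon=\epsilon_0/8$, and decrease $\eta_0$ so that $C\eta_0/c_\epsilon\le\epsilon_0/4$. For large $n$, the event $\mathcal{E}_n$ then has probability at least $1-C/R$. The same is true of $\mathcal{F}_n$, defined with the present value of $r$. Indeed, $|P^{(i)}f|\le C\rho_i$, so that $\E|n^{-1}\sum_if(X_i)|\le Cr$.

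\noindent For $|\tau|\le\delta$, the function $\psi=e^{g_i}(1-\beta\tau^\top f)-1$ satisfies $\sup|\psi|\le C$ and $\|\psi\|_2\le C|\tau|$, by (\ref{eq:bdd}). Also $P_0\psi=m_i-D_i-\beta b_i$. By (\ref{eq:transfer}), inequality (\ref{eq:tilt}) becomes
\[
P^{(i)}\{e^{\ell_i}(1-\beta\tau^\top f)\}=e^{-m_i}(1+P^{(i)}\psi)\le\exp\{-\beta b_i+C\rho_i|\tau|+C\rho_i^2\}.
\]
The argument leading to (\ref{eq:mid}) now gives
\[
\E\{L_n(\alpha)\one_{\mathcal{E}_n\cap\mathcal{F}_n}\}\le\exp\{-\beta c_0n|\tau|^2+(R+C)nr|\tau|+Cnr^2\}.
\]
If $M$ is large enough in terms of $R$, this is at most $e^{-\beta c_0n|\tau|^2/2}$ for $Mr<|\tau|\le\delta$. For $|\tau|>\delta$, (\ref{eq:sumD}) and (\ref{eq:one}) give
\[
\E\{L_n(\alpha)\one_{\mathcal{E}_n}\}\le e^{-c_1n/2+Cn\eta}.
\]
Put $\Gamma_n:=r^{-1}\int_{|\tau|>Mr}|\tau|L_n\dd\Pi$. Integrating the last two bounds and using $nr^2\ge1$, we find
\[
\E(\Gamma_n\one_{\mathcal{E}_n\cap\mathcal{F}_n})\le Cr^de^{-cM^2nr^2}+C\sqrt n\,e^{-c_1n/2+Cn\eta}.
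\]
By Markov's inequality, (\ref{eq:den}) and $\sqrt n\,r\le nr^2$,
\begin{align*}
\mathbb{P}(\Gamma_n>N_n)\le\frac CR&+C\exp\{-(cM^2-C-R)nr^2\}\\
&+Cn^{(d+1)/2}\exp\{-c_1n/2+Cn\eta+Cnr^2+R\sqrt n\,r\}.
\end{align*}
After a last decrease of $\eta_0$, which does not depend on $R$, the third term tends to $0$ uniformly in $\eta\le\eta_0$. The second tends to $0$ as $M\to\infty$, uniformly in $n$ and $\eta$. On $\{\Gamma_n\le N_n\}$ we have $\int|\alpha-\theta_0|\dd\Pi_n\le(M+1)r$. Letting $n$, then $M$, then $R$ tend to infinity proves (b). \hfill$\square$

\end{document}
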